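\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\sffamily When Subsampling Meets Model Selection:\\
The Cost of Attaining the Exact Oracle Risk}
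\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subsampling lets a kernel method read a small part of the kernel matrix. Its usual guarantees assume that the regularization parameter is given, and measure cost by an effective dimension that can far exceed the true variance. We ask how many kernel evaluations are needed to attain the \emph{exact} risk $R_*$ of optimally tuned kernel ridge regression, with no assumption on the kernel or the target. In fixed design with Gaussian noise of known variance $\sigma^2$, the answer is
\[
n^2R_*/\sigma^2+n^{4/3}
\]
up to logarithmic factors. We give an estimator with this cost and risk at most $(1+\eps)R_*+O(\sigma^2/n)$, and we prove that both terms of the cost are necessary. Methods that read only whole columns and the diagonal need about $n^{5/3}$ evaluations. The main tool is a stopping test that detects whether further training would help, at a small fraction of the cost of that training.
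\end{abstract}

\section{Introduction}

A learning algorithm should spend on a dataset no more than the attainable accuracy justifies. For kernel methods there are two classical ways to pursue this goal. Early stopping moves along the regularization path from cheap models to expensive ones and halts on the way \citep{yao}. Nystr\"om subsampling replaces the kernel matrix by a few of its columns \citep{smola,williams}. The NYTRO algorithm of \citet{nytro} combines the two. Its risk is compared with that of kernel ridge regression on each individual problem, and its cost is evaluated at a parameter chosen from the signal to noise ratio.

This leaves two gaps between the goal and the theory. First, the best parameter is unknown, and the cost of finding it is not bounded. The difficulty is to know when to stop, since a much better model may lie further along the path, in a part of the matrix that has not been read. Second, the cost is expressed through effective dimensions. These only bound the variance from above, and can exceed it by a power of the sample size $n$.

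In this paper we close both gaps, taking as cost the number of kernel evaluations. We show that training and model selection together, at the exact risk $R_*$ of the best ridge estimator, take a fraction
\[
R_*/\sigma^2+n^{-2/3}
\]
of the kernel matrix, up to logarithmic factors. The first term pays for training. The second pays for knowing that training can end.

Section~\ref{sec:setting} describes the setting and reviews earlier results. Section~\ref{sec:main} presents the algorithm and the matching bounds, which are discussed in Section~\ref{sec:disc}. All proofs are in the appendix.

\section{Learning, Tuning and Kernel Evaluations}\label{sec:setting}

We first fix the statistical benchmark and the cost model, and then recall what is known about them.

\subsection{The Learning Problem}

The inputs $x_1,\dots,x_n$ are fixed, and $K_{ij}=k(x_i,x_j)$ is an arbitrary positive semidefinite (PSD) matrix. We observe
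\[
y\sim N(\mu,\sigma^2I),
\]
where $\mu\in\R^n$ is arbitrary and $\sigma$ is known. The error of a function $f$ is $R(f)=\frac1n\sum_i(f(x_i)-\mu_i)^2$. This is the usual excess risk whenever $\mu$ is in the range of $K$, for instance when $K$ is invertible.

Kernel regularized least squares (KRLS) has fitted values $Q_\la y$, where $Q_\la=K(K+\la I)^{-1}$. We absorb the customary factor $n$ into $\la$. Its expected error is $(B(\la)+\sigma^2V(\la))/n$, with
\[
B(\la)=\nor{(I-Q_\la)\mu}^2,\qquad V(\la)=\tr Q_\la^2 .
\]
The \emph{oracle risk} and the corresponding number of parameters are
\[
R_*=\inf_{\la>0}\frac{B(\la)+\sigma^2V(\la)}{n},\qquad D_*=1+\frac{nR_*}{\sigma^2}.
\]

An algorithm receives $y$ and $\sigma$, reads entries of $K$, and returns $n$ fitted values. It may be randomized and adaptive. Its \emph{cost} is the number of entries read, as in \citet{cesa} and \citet{fwy}.

\subsection{From Subsampling to Model Selection}

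\paragraph{Subsampling with a Given Parameter}
Let $\deff(\la)=\tr Q_\la\ge V(\la)$. \citet{bach} showed that about $n\max_i(Q_\la)_{ii}$ uniformly sampled columns preserve the risk of KRLS at a given $\la$. Leverage score sampling needs about $\deff(\la)$ columns \citep{alaoui} and $n\deff(\la)$ evaluations \citep{mm}. For random design, see \citet{less,falkon}. Low rank approximation of PSD matrices is possible at a cost governed by the squared eigenvalues \citep{mw,bcw}, and our training step is a variant of these results. \citet{fwy} proved that order $n\deff(\la)$ evaluations are needed to approximate the coefficients of KRLS, and asked for tight bounds for the statistical risk.

\paragraph{Tuning with the Whole Matrix}
When $K$ is available, tuning is statistically almost free. We will use the following result, where $Q_0$ is the projection onto the range of $K$.

\begin{theorem}[Special case of Theorem 3.1 of \citealp{by}]\label{thm:by}
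For any PSD matrix $K$ and any $\la_1,\dots,\la_s\ge0$, the $Q$-aggregation procedure computes from $K,y,\sigma$ a convex combination $\hat\mu$ of the vectors $Q_{\la_j}y$ such that
\[
\E\nor{\hat\mu-\mu}^2\le\min_j\E\nor{Q_{\la_j}y-\mu}^2+C\sigma^2,
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Tuning by Early Stopping}
The closest work to ours is that of \citet{bhr} on truncated SVD with known noise level. They show that the norm of the residual identifies a good stopping index when that index is at least of order $\sqrt n$, and not otherwise. Their fully adaptive procedure therefore computes at least $\sqrt n$ singular vectors. Even at $n$ evaluations per vector, this would cost $n^{3/2}$. Smoothed residuals give minimax rates under source and capacity conditions \citep{cw,nm}. Model selection under a prescribed computational budget was studied by \citet{abd}. None of these works determines the number of kernel evaluations needed to attain $R_*$.

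\section{Proposed Algorithm and Main Results}\label{sec:main}

Fix $\eps\in(0,1/10)$ and put $\ell=\eps^{-1}\log n$. We write $a\lesssim b$ if $a\le\ell^Cb$ for an absolute constant $C$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, where $c$ can be made any fixed number by enlarging the constants. Dividing $y$ by $\sigma$, we describe the algorithm for $\sigma=1$.

\subsection{The Algorithm}

The algorithm alternates two routines of the same cost. The first approximates $K$ well enough for every model of variance at most $m$.

\begin{proposition}[Training]\label{prop:train}
For every $m\ge1$ there is a routine of cost $\lesssim nm$ that returns a number $\eta\ge0$ and a PSD matrix $\hat K$, whose range lies in the span of $\lesssim m$ columns of $K$ that it has read. W.h.p.\ $\nor{K-\hat K}\le\eta$, the ordered eigenvalues of $\hat K$ are at most those of $K$, and $\eta\le\eps\la$ for all $\la>0$ with $V(\la)\le m$.
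\end{proposition}

The second routine is the main contribution. It decides whether a residual contains signal that \emph{some} model on the path could learn, however expensive that model is.

\begin{proposition}[Looking ahead]\label{prop:test}
Let $\Lambda=\ell^{C_0}$, with $C_0$ a large enough absolute constant. For every $m\in[\Lambda n^{1/3},n]$ there is a test of cost $\lesssim nm$ that observes $u\sim N(b,I)$ and has the following properties for every $K$ and $b$.
\begin{enumerate}
\item[(i)] If $\nor b^2\le m$, it accepts w.h.p.
\item[(ii)] It rejects w.h.p.\ if $\nor b^2\ge\Lambda m$ and there is $\la>0$ with
\[
V(\la)\le2\nor b^2/\eps,\qquad b^\top Q_\la b\ge\eps\nor b^2 .
\]
\item[(iii)] It always rejects if $\nor u>n$.
\end{enumerate}
\end{proposition}

Write $\hat Q_\la=\hat K(\hat K+\la I)^{-1}$ and $\tau^2=1+1/\eps$. The algorithm is as follows.

\begin{enumerate}
\item Draw $\xi'\sim N(0,I)$ and set $y'=(y+\xi'/\sqrt\eps)/\tau$ and $y''=y-\sqrt\eps\,\xi'$. These are independent, with laws $N(\mu/\tau,I)$ and $N(\mu,(1+\eps)I)$. This splitting is standard \citep[see][]{ry}.
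\item For $m=2^j\Lambda n^{1/3}$, $j=0,1,\dots$, do the following.
\begin{enumerate}
\item If $m\ge n$, read $K$, set $\hat K=K$ and stop.
\item Run Proposition~\ref{prop:train} at level $m'=\tau^2\Lambda m$. Let $\hat\la$ be the smallest $\la\ge\eta/\eps$ with $\tr\hat Q_\la^2\le m$.
\item Form $u$ by adding to $(I-\hat Q_{\hat\la})y'$ independent Gaussian noise of covariance $I-(I-\hat Q_{\hat\la})^2$. Stop if the test of Proposition~\ref{prop:test} at level $m$ accepts $u$.
\end{enumerate}
\item Apply Theorem~\ref{thm:by} to $\hat K$ and $y''$, with the values of $\la\ge0$ for which $\tr\hat Q_\la^2$ is a positive integer. If $\hat K=0$, return zero.
\end{enumerate}
The fitted values lie in the span of known columns of $K$. Hence they are the values of a Nystr\"om function $\hat f=\sum_{j\in\mathcal M}\alpha_jk(x_j,\cdot)$, which is obtained at no further cost.

\subsection{Error and Cost Analysis}

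Our main result bounds the error and the cost on each individual problem.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that, for every PSD matrix $K$ and every $\mu\in\R^n$,
\[
\E R(\hat f)\le(1+C\eps)R_*+\frac{C\sigma^2}{n}.
\]
W.h.p.\ and in expectation, the cost is $\lesssim nD_*+n^{4/3}$ and the number of centers is $|\mathcal M|\lesssim D_*+n^{1/3}$.
\end{theorem}

Neither term of the cost can be reduced, even if a constant factor in the risk is allowed. Call an algorithm \emph{$\Gamma$-competitive} if its expected error is at most $\Gamma(R_*+\sigma^2/n)$ for every $K$ and every $\mu$ in the range of $K$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all large $n$ and $1\le\Gamma\le n^{1/5}$, every $\Gamma$-competitive algorithm satisfies the following.
\begin{enumerate}
\item[(a)] On the problem $K=I$, $\mu=0$, which has $D_*=1$, its expected cost is at least
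\[
c\,n^{4/3}(\Gamma^2\log n)^{-2/3}.
\]
\item[(b)] If it reads only whole columns and the diagonal, its expected cost on that problem is at least $c\,n^{5/3}(\Gamma^2\log n)^{-1/3}$.
\item[(c)] For every even $D\in[4,cn/\Gamma]$, its expected cost is at least $cnD$ on some problem with $D_*\le D+1$.
\end{enumerate}
\end{theorem}

The two theorems together give the complexity of the problem.

\begin{corollary}\label{cor}
Let $\Gamma$ be a large enough constant and $1\le D\le n$. Among $\Gamma$-competitive algorithms, the smallest worst case expected cost over problems with $D_*\le D$ is $nD+n^{4/3}$, up to powers of $\log n$. One algorithm attains it for all $D$.
\end{corollary}

\subsection{Discussion}\label{sec:disc}

The results identify two regimes,
\[
\begin{cases}
R_*/\sigma^2\ge n^{-2/3} &\Longrightarrow\ \text{the cost is } n^2R_*/\sigma^2,\\
R_*/\sigma^2< n^{-2/3} &\Longrightarrow\ \text{the cost is } n^{4/3},\text{ set by the decision to stop.}
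\end{cases}
\]
In the second regime, saving a factor $n^\gamma$ in cost loses about $n^{3\gamma/4}$ in risk on some problem. Part (b) of Theorem~\ref{thm:lower} covers NYTRO and plain Nystr\"om KRLS, whatever rule selects their parameters from the labels and the columns read. Reading scattered entries is thus essential.

It matters that the benchmark is the exact risk. For $J\subset\{1,\dots,n\}$, let
\begin{equation}\label{eq:clique}
(K_J)_{ij}=1\ \text{ if } i=j \text{ or } i,j\in J,\qquad (K_J)_{ij}=0\ \text{ otherwise}.
\end{equation}
This describes one tight cluster among isolated points. Take $|J|=n/2$, $\mu=1_J$ and $\sigma=1$. Then $D_*$ is bounded, while the customary bound $\inf_\la(B(\la)+\deff(\la))$ is of order $n^{1/3}$. At the optimal parameter, $\deff$ is of order $\sqrt n$. So the bound for leverage score sampling is $n^{3/2}$ with that parameter given, while ours is $n^{4/3}$ without it. Parts (a) and (b) of Theorem~\ref{thm:lower} use the same matrices with $|J|\approx n^{1/3}$. They involve only kernels bounded by one and signal to noise ratios below one.

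The upper bound arrives at the exponent $4/3$ for a different reason, which we describe informally. The residual norm reveals any squared bias above $\sqrt n$. Suppose then that a squared bias $D\le\sqrt n$ is spread over $D$ clusters, and that the budget is $nm$. With $p=m/D$, we can process a fraction $p$ of the points and discover a fraction $p$ of the clusters. The visible signal is $p^2D$ and the noise is $\sqrt{pD}$, so detection is possible up to $D=m^{3/2}$. This reaches $\sqrt n$ at $m=n^{1/3}$. A general kernel has no clusters, and the work in the proof is to find a substitute for them (Proposition~\ref{prop:core}).

\begin{remark}[Scope]
The results concern kernel evaluations, not running time. One step of the stopping test fits a structured matrix to a matrix already in memory. It reads no entries, but we do not know how to perform it in polynomial time. We also use fixed design and Gaussian noise of known variance throughout.
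\end{remark}

\appendix

\section{Proofs}

We take $\sigma=1$. We may assume that $n$ is large and $\Lambda<n$, since otherwise the algorithm reads $K$ at once. The letter $C$ denotes large absolute constants. For a vector $x$, $\nor x_{(s)}$ is the Euclidean norm of its $\lceil s\rceil$ coordinates of largest absolute value. For a matrix $Y$ with singular values $s_j$, put $\df_\la(Y)=\sum_j\min(1,s_j^2/\la^2)$. If $Y=A+N$ and $\rank A\le r$, the Eckart--Young theorem gives
\begin{equation}\label{eq:ey}
\df_\la(Y)\le r+\nor N_F^2/\la^2,\qquad \nor Y_F^2\le r\nor Y^2+\nor N_F^2 .
\end{equation}
Splitting the spectrum of $K$ at $\la$ gives PSD matrices $A,N$ with
\begin{equation}\label{eq:split}
K=A+N,\qquad\rank A\le4V(\la),\qquad\nor N_F^2\le4\la^2V(\la).
\end{equation}
Lemmas~\ref{lem:chernoff}--\ref{lem:complete} are proved in Appendix~\ref{app:useful}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
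Fix $\la_*>0$ with $B(\la_*)+V(\la_*)\le D_*$. At a given level put $\hat b=(I-\hat Q_{\hat\la})\mu$. The matrix $\hat K$ of that level does not depend on the labels, and given $\hat K$ we have $u\sim N(\hat b/\tau,I)$. So the conclusions of Propositions~\ref{prop:train} and~\ref{prop:test} hold at all levels with probability at least $1-n^{-10}$. We first work on this event.

The resolvent identity gives $\hat Q_\la-Q_\la=(K+\la I)^{-1}(\hat K-K)(I-\hat Q_\la)$. Hence
\begin{equation}\label{eq:pert}
\nor{(\hat Q_\la-Q_\la)\mu}\le\eps\nor{(I-\hat Q_\la)\mu}\qquad\text{for }\la\ge\eta/\eps .
\end{equation}
This includes $\la=\eta=0$, where $\hat K=K$. If $D_*\le m'$, then $\la_*\ge\eta/\eps$, and so
\begin{equation}\label{eq:atstar}
\nor{(I-\hat Q_{\la_*})\mu}^2\le(1-\eps)^{-2}B(\la_*),\qquad\tr\hat Q_{\la_*}^2\le V(\la_*).
\end{equation}

\textbf{Bound of the Cost.}
If $m\ge2D_*$, then \eqref{eq:atstar} gives $\hat\la\le\la_*$ and $\nor{\hat b}^2\le2D_*\le m$, so the test accepts. The last level is therefore $\lesssim D_*+n^{1/3}$, which bounds the cost and the number of centers. The bounds also hold in expectation, since there are only $n^2$ entries.

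\textbf{Bound of the Risk.}
For the final $\hat K$ let $\hat D=\inf_{\la\ge0}\{\nor{(I-\hat Q_\la)\mu}^2+\tr\hat Q_\la^2\}$. We claim that $\hat D\le(1+C\eps)D_*$. This is clear if $\hat K=K$, and follows from \eqref{eq:atstar} if $D_*\le m'$.

Suppose that the test accepted and $D_*>m'$. Assume for contradiction that $\sqrt{D_*}<(1-2\eps)\nor{\hat b}$. The contraction $I-Q_{\hat\la}$ commutes with $Q_{\la_*}$, so \eqref{eq:pert} gives
\[
\nor{(I-Q_{\la_*})\hat b}\le\nor{(I-Q_{\la_*})(I-Q_{\hat\la})\mu}+\eps\nor{\hat b}\le\sqrt{D_*}+\eps\nor{\hat b}\le(1-\eps)\nor{\hat b}.
\]
Thus $b=\hat b/\tau$ satisfies $b^\top Q_{\la_*}b\ge\eps\nor b^2$. Also $\nor b^2\ge D_*/\tau^2\ge\Lambda m$ and $V(\la_*)\le\tau^2\nor b^2\le2\nor b^2/\eps$. The test would then have rejected. Hence $\nor{\hat b}^2\le(1-2\eps)^{-2}D_*$. Since $\tr\hat Q_{\hat\la}^2\le m\le\eps D_*$, the claim follows.

Outside the good event, either $\hat K=K$ and $\hat D\le D_*$, or the test accepted. In the second case (iii) gives $\hat D\le n+2\tau^2(n^2+\nor{u-\hat b/\tau}^2)$. At each of the $O(\log n)$ levels, $u-\hat b/\tau$ is a standard Gaussian vector, and $\tau^2\le2n$. By the Cauchy--Schwarz inequality this case adds $o(1)$ to $\E\hat D$.

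Finally, $y''$ is independent of the final $\hat K$. Rounding $\la$ down to the grid of Step 3 does not increase the bias, and adds at most one to $\tr\hat Q_\la^2$. Theorem~\ref{thm:by} gives $n\E R(\hat f)\le(1+\eps)\E\hat D+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\hat\mu$ be the output, so that $\E\nor{\hat\mu-\mu}^2\le\Gamma D_*$.

\textbf{Parts (a) and (b).}
Put $\theta=(\log n)^{-1/2}$ and $g=C_1(\Gamma^2n\log n)^{1/3}$, with $C_1$ a large constant. Note that $g^2=o(n)$ and $\Gamma=o(\theta^2g)$. Let $J$ contain each index independently with probability $g/n$. With $K_J$ as in \eqref{eq:clique}, consider three experiments for the pair $(K,\mu)$:
\[
\mathbb P_0:(I,0),\qquad\mathbb P_1:(I,\theta1_J),\qquad\mathbb P_2:(K_J,\theta1_J).
\]
Let $q=(n/41g)^2/10$, and suppose that the expected cost under $\mathbb P_0$ is at most $q/10$. Let $\mathcal E$ be the event that at most $q$ entries are read and $\nor{\hat\mu}^2\le10\Gamma$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.8$.

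The $\chi^2$ divergence of the law of $y$ under $\mathbb P_1$ from that under $\mathbb P_0$ is $(1+(g/n)^2(e^{\theta^2}-1))^n-1=o(1)$. So $\mathbb P_1(\mathcal E)\ge0.8-o(1)$.

Couple $\mathbb P_1$ and $\mathbb P_2$ by using the same $J$, $y$ and random choices. The two runs agree until an off-diagonal entry of $J\times J$ is read. Under $\mathbb P_1$ the entries read are determined by $y$ and the random choices. Given $y$, the events $\{i\in J\}$ are independent, with probabilities at most $2e^{\theta y_i}g/n$. This is at most $41g/n$ when $\max_iy_i\le3\sqrt{\log n}$, which holds with probability $1-o(1)$. So the first $q$ entries read separate the runs with probability at most $0.1+o(1)$.

It follows that $\mathbb P_2(\mathcal E,\ |J|\ge g/2)\ge1/2$. On this event $\nor{\hat\mu-\theta1_J}^2\ge\theta^2g/8$. On the other hand, the problem $(K_J,\theta1_J)$ has $B(\la)\le\theta^2\la^2/|J|$ and $V(\la)\le1+n/\la^2$, hence $D_*\le2+2\theta\sqrt{n/|J|}$. Therefore
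\[
\theta^2g/16\le\Gamma\big(2+2\theta\sqrt{2n/g}\big),
\]
which is false for $C_1$ large. This proves (a).

For (b), the matrices $K_J$ and $I$ have the same diagonal, and their $j$th columns differ only if $j\in J$. The same argument applies with $q=n/(410g)$ counting columns.

\textbf{Part (c).}
Draw classes $z_1,\dots,z_n$ independently and uniformly from $\{1,\dots,D\}$. Let $K_{ij}=1\{z_i=z_j\}$ and $\mu_i=(-1)^{z_i}a$, with $a\le1$. Then $\mu$ is in the range of $K$ and $D_*\le D+1$.

Fix $i$, and condition on $y$, on the random choices and on $(z_j)_{j\ne i}$. Run the algorithm answering $0$ to every off-diagonal query that involves $i$, until it halts or has made $\lfloor D/4\rfloor$ such queries. Let $F$ be the set of classes of the points compared with $i$. If $z_i\notin F$, the true run agrees with this one up to that time.

Each parity has at least $D/4$ classes outside $F$. If $|y_i|\le3$, which has probability at least $0.9$, every class has conditional probability at least $e^{-6}/D$. So with probability at least an absolute constant $c_0$, either $i$ is involved in at least $D/8$ queries or $|\hat\mu_i-\mu_i|\ge a$. Summing over $i$ gives
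\[
16\,\E[\mathrm{cost}]/D+2\Gamma D/a^2\ge c_0n .
\]
Take $a^2=4\Gamma D/(c_0n)\le1$. Then $\E[\mathrm{cost}]\ge c_0nD/32$, and the same holds for some value of $z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Combine Theorem~\ref{thm:upper}, for fixed $\eps$, with parts (a) and (c) of Theorem~\ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:train}]
Let $\la_m=\inf\{\la>0:V(\la)\le m\}$. By \eqref{eq:split}, $K=A+N$ with $\rank A\le4m$ and $\nor N_F^2\le4m\la_m^2$. If $\la_m=0$, this holds with $N=0$. Apply Lemma~\ref{lem:buckets}, and let $\tilde K$ be the Nystr\"om approximation of $K$ from all its landmarks together. Adding landmarks decreases the residual, so $E=K-\tilde K$ satisfies w.h.p.
\[
0\preceq E\preceq K,\qquad\tr E\lesssim\la_m\sqrt{nm}.
\]
If $\tr E=0$, return $\tilde K$ and $\eta=0$.

Otherwise apply Lemma~\ref{lem:spectral} to $E$ with $a_{ij}=\sqrt{E_{ii}E_{jj}}$, so that $\nor a_F=\tr E$. Do this for each $\la=2^{-j}\tr E$, $0\le j\le C\log n$. Abort a run when it exceeds $\ell^Cnm$ entries or $\ell^Cm$ rows and columns, and keep the completed run with the smallest $\la$. For $\la\ge\eps\la_m/12$ we have $(\tr E)^2/\la^2\lesssim nm$ and $\df_\la(E)\le\df_\la(K)\lesssim m$. So w.h.p.\ these runs complete, as does the one with $j=0$, and the run kept has $\la\le\eps\la_m/6$. If no run completes, return $\tilde K$ and $\eta=\tr E$.

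Let $P$ project onto the span of the columns of $K$ indexed by the landmarks and by the column set of Lemma~\ref{lem:spectral}. Then $\nor{(I-P)K}=\nor{(I-P)E}\le\la$. With $\hat E$ the symmetrized output of the lemma, $K_1=P(\tilde K+\hat E)P$ satisfies $\nor{K-K_1}\le3\la$. Return the positive part $\hat K=(K_1-3\la I)_+$ and $\eta=6\la$. Weyl's inequality gives the claim on the eigenvalues.
\end{proof}

The stopping test rests on the next result. For $t\le n$, $r\ge1$ and $p\in[1/n,1]$, let $\cG(t,r,p)$ be the set of $t\times t$ PSD matrices $G$ with diagonal at most one such that
\[
G=A+N,\qquad\rank A\le r,\qquad\nor N_F^2\le t,\qquad\sum_{i\ne j}N_{ij}^2\le pt
\]
for some $A,N$. Put
\[
\Delta=\sqrt{t/r},\qquad L=\sqrt p\,\Delta .
\]
With about $tr$ entries, Lemma~\ref{lem:spectral} approximates $G$ to accuracy $\Delta$ in operator norm. The point of the proposition is that the quadratic form at an unknown, well spread vector can be recovered to the finer accuracy $L$.

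\begin{proposition}\label{prop:core}
There is a routine of cost $\lesssim tr+r^{3/2}t^{1/2}/p$ that first returns a subspace $\cV$ of dimension at most $2r$, with projection $P_\cV$, and then a symmetric matrix $\hat G$. For every $G\in\cG(t,r,p)$ and every vector $b$, which may depend on $\cV$, the following hold together with probability at least $0.9$:
\begin{enumerate}
\item[(a)] $(I-P_\cV)G(I-P_\cV)$ has operator norm at most $3\Delta$ and squared Frobenius norm at most $10t$;
\item[(b)] $\nor{\hat G-G}_F^2\lesssim t$ and $\nor{\hat G-G}\lesssim\Delta/\sqrt p$;
\item[(c)] $|b^\top(\hat G-G)b|\lesssim L\nor b^2+\Delta\nor b\,\nor b_{(\Delta)}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
As in \citet{kv}, we use quadratic statistics to detect signal that we cannot afford to estimate. In this proof the factors hidden in $\lesssim$ do not depend on $C_0$, which is chosen last.

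Write $u=b+\xi$. For a symmetric $H$ and a projection $P$ independent of $\xi$, and for $s\ge1$, the standard Gaussian tail bounds give w.h.p.
\begin{equation}\label{eq:gauss}
|u^\top Hu-\tr H-b^\top Hb|\le C\log n\,(\nor H_F+\nor{Hb}),\qquad\nor{P\xi}_{(s)}^2\le Cs\log n .
\end{equation}
All matrices below are built without looking at $u$, so we assume \eqref{eq:gauss} for all of them. The constant $C_1$ is large compared with this $C$.

\textbf{Two Preliminary Checks.}
Reject if $\nor u^2-n>C_1(m+\sqrt n)\log n$ or $\nor u_{(m)}^2>C_1m\log n$. This gives (iii), and neither check rejects under (i). Under (ii), one of them rejects unless
\begin{equation}\label{eq:prelim}
\nor b^2\lesssim\sqrt n,\qquad\nor b_{(m)}^2\lesssim m .
\end{equation}
Here the term $m$ in the first bound was dropped because $\nor b^2\ge\Lambda m$.

\textbf{The Trials.}
Consider each $D=2^j\Lambda m$, $j\ge0$, up to the first bound in \eqref{eq:prelim}. Put $p=m/D$ and $r=\lceil\Lambda D\rceil$. Since $m^3\ge\Lambda^3n$ and $D^2\lesssim n$,
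\begin{equation}\label{eq:params}
p\le1/\Lambda,\qquad p^2m=m^3/D^2\ge\Lambda^2,\qquad\sqrt r\le2m/\Lambda .
\end{equation}
Say that a symmetric matrix $H$ \emph{fires} if
\[
u^\top Hu-\tr H>C_1\log n\,(\nor H_F+pm\nor H).
\]
Matrices indexed by a subset of the points are extended by zero.

A trial draws a set $S$ containing each index independently with probability $p$. It is abandoned if $|S|>2pn$, which w.h.p.\ does not happen. It applies Lemma~\ref{lem:buckets} to $K_{SS}$ with rank $r$. Consider a bucket $J$ of size $t$. Let $E$ be its Nystr\"om residual, $\delta_0=\max_iE_{ii}$, and $P_0$ the projection onto the range of $K_{JJ}-E$. Let $r'\lesssim r$ be $r$ plus the number of landmarks.

If $\delta_0>0$, then for each $\delta=2^j\delta_0$, $0\le j\le C\log n$, run Proposition~\ref{prop:core} on $G=E/\delta$ with parameters $(t,r',p)$. Discard runs that fail or exceed their cost bound. Let $P$ project onto the sum of $\cV$ and the range of $P_0$, and put
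\[
H=\delta(I-P)\hat G(I-P).
\]
The trial is \emph{positive} if, for some $J$ and $\delta$, one of $P_0,P,H$ fires or
\begin{equation}\label{eq:flat}
\nor{(I-P)u_J}_{(pm)}^2>C_1pm\log n .
\end{equation}
We run $C\log n$ independent trials for each $D$, and reject if for some $D$ most of them are positive.

\textbf{Bound of the Cost.}
We have $|S|r\lesssim\Lambda nm$. Also
\[
r^{3/2}t^{1/2}/p\lesssim\Lambda^{3/2}D^2\sqrt{n/m}\lesssim\Lambda^{3/2}n^{3/2}m^{-1/2}\le nm .
\]

\textbf{Proof of (i).}
With probability at least $0.9$ over $S$ we have $\nor{b_S}^2\le10pm$. Then, by \eqref{eq:gauss} and $pm\ge1$, no matrix supported on $S\times S$ fires and \eqref{eq:flat} fails. These events are independent across trials, so Hoeffding's inequality gives (i).

\textbf{The Signal Survives Subsampling.}
Assume (ii) and \eqref{eq:prelim}, and take $D$ with $D\le\nor b^2<2D$. It suffices to show that, with probability at least $0.7$ over its own random choices, a trial is positive whenever \eqref{eq:gauss} holds.

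Put $\alpha=(K+\la I)^{-1}b$ and $f=K\alpha$. Then
\[
\scal bf\ge\eps D,\qquad\nor f^2\le2D,\qquad\alpha^\top K\alpha\le2D/\la .
\]
In \eqref{eq:split} we have $\rank A\le r$ and $\nor N_F^2\lesssim D\la^2$. With probability at least $0.9$,
\begin{equation}\label{eq:S}
\nor{b_S}^2+\nor{f_S}^2\lesssim m,\quad\sum_{i\in S}N_{ii}^2\lesssim m\la^2,\quad\sum_{i\ne j\in S}N_{ij}^2\lesssim pm\la^2,\quad\scal{b_S}{f_S}\ge\eps m/2 .
\end{equation}
The first three bounds follow from Markov's inequality. In the last, the mean is at least $\eps m$. The $\lceil m\rceil$ largest coordinates of $b$ contribute a mean absolute deviation of at most $2p\nor b_{(m)}\nor f\lesssim m\sqrt p$. The other coordinates are $\lesssim1$ by \eqref{eq:prelim}, so they contribute a variance $\lesssim p\nor f^2\lesssim m$. Both deviations are small compared with $\eps m$.

Fix such an $S$, and assume the conclusion of Lemma~\ref{lem:buckets}. Some bucket $J$ has $\scal{b_J}{f_J}\gtrsim m$. Since $\nor{b_S}\lesssim\sqrt m\le pm$, a matrix $H'$ supported on $J\times J$ fires as soon as
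\begin{equation}\label{eq:fires}
b^\top H'b\ge\ell^C(\nor{H'}_F+pm\nor{H'}),\qquad H'\ne0 .
\end{equation}

Let $\Pi$ be $P_0$ or one of the projections $P$ for this bucket, and put $b'=(I-\Pi)b_J$. If $\scal{\Pi b_J}{f_J}\ge\frac12\scal{b_J}{f_J}$, then $\nor{\Pi b_J}^2\gtrsim m$. As $\nor\Pi_F+pm\lesssim m/\Lambda$ by \eqref{eq:params}, $\Pi$ fires. So we may assume $\scal{b'}{f_J}\gtrsim m$ for each such $\Pi$. The vector $b'$ is orthogonal to the range of $K_{JJ}-E$. The Cauchy--Schwarz inequality for $K$ then gives
\begin{equation}\label{eq:signal}
b'^\top Eb'=b'^\top K_{JJ}b'\ge\frac{\scal{b'}{f_J}^2}{\alpha^\top K\alpha}\gtrsim pm\la .
\end{equation}

\textbf{The Signal Is Detected.}
For $\Pi=P_0$, \eqref{eq:signal} and $\nor E\le t\delta_0$ give $\delta_0\gtrsim p\la/t$. Lemma~\ref{lem:buckets} gives $\delta_0^2t\lesssim m\la^2$. Hence, by \eqref{eq:S}, the grid contains a $\delta$ with
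\[
\delta^2t\lesssim m\la^2,\qquad\nor{N_{JJ}}_F^2\le\delta^2t,\qquad\sum_{i\ne j\in J}N_{ij}^2\le p\delta^2t .
\]
Since $E-N_{JJ}$ has rank at most $r'$, we have $E/\delta\in\cG(t,r',p)$. For this $\delta$,
\[
\delta\Delta\lesssim\la\sqrt{p/\Lambda},\qquad\Delta^2\le\frac{2pn}{\Lambda D}=\frac{2p^2n}{\Lambda m}\le(pm)^2 .
\]
Take $b'=(I-P)b_J$. Either \eqref{eq:flat} holds, or $\nor{b'}_{(\Delta)}^2\lesssim pm$. In the second case, the conclusions of Proposition~\ref{prop:core} for $b'$, which hold with probability at least $0.9$, give
\begin{align*}
|b^\top Hb-b'^\top Eb'|&\lesssim\delta\Delta\sqrt p\,m\lesssim pm\la/\sqrt\Lambda,\\
\nor H_F&\lesssim\delta\sqrt t\lesssim\la\sqrt m\le pm\la/\Lambda,\\
pm\nor H&\lesssim pm\,\delta\Delta/\sqrt p\lesssim pm\la/\sqrt\Lambda .
\end{align*}
For $C_0$ large, these bounds and \eqref{eq:signal} imply \eqref{eq:fires} for $H$. So the trial is positive with probability at least $0.8-o(1)$.
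\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
If $t\le2r$, read $G$ and return $\cV=\R^t$ and $\hat G=G$. So assume $\Delta>1$. Below we use $O(\log n)$ bounds in expectation. By Markov's inequality they hold together with probability $0.99$ after a logarithmic loss, which is absorbed in $\lesssim$. The routine is stopped if it exceeds the stated cost.

\textbf{The Subspace.}
By \eqref{eq:ey}, $\df_\Delta(G)\le2r$. Lemma~\ref{lem:spectral} with $a_{ij}=1$ gives, at cost $\lesssim tr$, a symmetric matrix within $\Delta$ of $G$. Let $\cV$ be spanned by its eigenvectors with eigenvalue above $2\Delta$. Then $\dim\cV\le\df_\Delta(G)$, the first bound in (a) holds, and the second follows from \eqref{eq:ey}. Moreover every row $G_i$ satisfies
\[
\dist(G_i,\cV)^2\le\nor{(I-P_\cV)G^{1/2}}^2G_{ii}\le3\Delta .
\]
From now on $\cV$ and $b$ are fixed.

\textbf{Reduction to a Sparse Matrix.}
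Compute $h$ by Lemma~\ref{lem:complete}. Choose any $G'\in\cG(t,r,p)$ that satisfies the two bounds \eqref{eq:complete} in place of $G$. One exists, namely $G$, and the search reads no entries. Let $Y$ consist of the off-diagonal entries of $G-G'$ that exceed $\sqrt p$ in absolute value, and let $Z$ consist of the other off-diagonal entries. An entry of $Y$ or $Z$ costs one entry of $G$.

The matrix $Y$ is symmetric, with zero diagonal and entries bounded by $2$. Let $\deg_i$ be the number of nonzero entries in its $i$th row. Applying \eqref{eq:complete} to $G$ and to $G'$ gives
\begin{equation}\label{eq:Y}
\sum_i\deg_i\lesssim t,\qquad\nor{Y_i}^2\lesssim\min(\deg_i,\Delta),\qquad\nor Z_F^2\lesssim pt=rL^2 .
\end{equation}
Both $G$ and $G'$ lie in $\cG(t,r,p)$. So, off the diagonal,
\begin{equation}\label{eq:Ylow}
Y=A_1+N_1,\qquad\rank A_1\le2r,\qquad\sum_i\nu_i\lesssim rL^2,
\end{equation}
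where $N_1$ has zero diagonal and $\nu_i$ is the squared norm of its $i$th row.

Lemma~\ref{lem:spectral} with $a_{ij}=\sqrt p$ gives, at cost $\lesssim tr$, a symmetric $\hat Z$ with $\nor{\hat Z-Z}\le L$ and $\nor{\hat Z-Z}_F^2\lesssim pt$. We read the diagonal of $G$ exactly. It remains to estimate $Y$ with the errors in (b) and (c).

\textbf{Splitting by Degree.}
For each $i$ and each $d\in\{\Delta,2\Delta,4\Delta,\dots\}$ with $d\le4t$, sample the positions of row $i$ at rate $\min(1,C\log n/d)$. Call $i$ \emph{$d$-heavy} if the resulting unbiased estimate of $\deg_i$ exceeds $d$. Let $d(i)$ be the smallest $d$ such that $i$ is not $d'$-heavy for any $d'\ge d$. By Chernoff's bound, w.h.p.\ $\deg_i\le2d(i)$ for all $i$, and $\deg_i\ge d(i)/4$ whenever $d(i)>\Delta$. The samples are drawn in advance but read only when needed. Comparing $d(i)$ with $d$ then costs $\lesssim t/d$. We condition on these samples.

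Fix $d$. Let $\chi_j$ be $1$, $1/2$ or $0$ according as $d(j)<d$, $d(j)=d$ or $d(j)>d$, and put
\[
X_{ij}=1\{d(i)=d\}\,Y_{ij}\,\chi_j .
\]
Summing $X+X^\top$ over $d$ gives $Y$. So it suffices to estimate each $X$ with the errors in (b) and (c).

\textbf{Three Inequalities.}
Put $c_j=\Delta(1-(1-1/\Delta)^{\deg_j})$, which lies between $\frac12\min(\deg_j,\Delta)$ and $\min(\deg_j,\Delta)$. Define
\[
\gamma_{ij}=\begin{cases}X_{ij}^2/4&\text{if }d=\Delta,\\1\{X_{ij}\ne0\}&\text{if }d>\Delta,\end{cases}\qquad w_i=\sum_j\gamma_{ij}c_j,\qquad\rho_i=\nor{X_i}^2 .
\]
Rows with $w_i=0$ vanish and are ignored. We claim that
\begin{equation}\label{eq:three}
\nor{\diag(w)^{-1/2}X}\lesssim1,\qquad\sum_i\frac{\rho_i}{w_i+L^2}\lesssim r,\qquad\Theta:=\sum_i\min\Big(1,\frac{w_i}{L^2}\Big)\lesssim\frac td .
\end{equation}

For the first, fix a vector $z$ and a nonzero column $j$. If $d=\Delta$, then $\deg_j\le2\Delta$, and $(\sum_iX_{ij}z_i)^2\le\deg_j\sum_iX_{ij}^2z_i^2$. If $d>\Delta$, then $(\sum_iX_{ij}z_i)^2\le\nor{Y_j}^2\sum_i\gamma_{ij}z_i^2$. In both cases, using \eqref{eq:Y} in the second, the bound is $\lesssim c_j\sum_i\gamma_{ij}z_i^2$. Summing over $j$ gives $\nor{X^\top z}^2\lesssim\sum_iw_iz_i^2$.

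Next let $W$ be diagonal with $W_{ii}^2\le1/(w_i+L^2)$. For any index set $I$, the block of $WX$ with rows in $I$ and columns outside $I$ has norm $\lesssim1$. By \eqref{eq:Ylow} it is a matrix of rank at most $2r$ plus one of squared Frobenius norm $\lesssim r$. So by \eqref{eq:ey} its squared Frobenius norm is $\lesssim r$. Averaging over a uniformly random $I$ gives $\nor{WX}_F^2\lesssim r$. This proves the second inequality.

For the third, if $d>\Delta$ then $X$ has $\lesssim t/d$ nonzero rows by \eqref{eq:Y}. If $d=\Delta$, then $w_i\le\Delta\rho_i$. Taking $W_{ii}^2=1/(\Delta\rho_i+L^2)$ gives $\Theta\le2\Delta\nor{WX}_F^2\lesssim\Delta r=t/\Delta$.

\textbf{Sampling Rows through Their Neighbors.}
By \eqref{eq:three}, we would like to sample row $i$ at a rate proportional to $w_i$. The next construction does this without knowing $w_i$.

Give each of the $t^2$ positions $(j,l)$ a Poisson clock of rate one. When it rings and $Y_{jl}\ne0$, each row $i$ is \emph{hit} independently with probability $\gamma_{ij}c_j/\deg_j$. Row $i$ is then hit at rate $w_i$, and a ring hits at most $\Delta$ rows on average. Run this process twice, independently, for time $\kappa=1/\Delta^2=r/t$. Let $M_i$ be the number of hits of $i$ in the second run. Let $\theta_i$ be independent exponential variables of rates $w_i$, and put
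\[
U_i=\frac{\min(\theta_i,L^{-2})}{\kappa},\qquad\omega_i=\begin{cases}1&\text{if $i$ is hit in the first run},\\M_iU_i&\text{otherwise}.\end{cases}
\]

The vector $\omega$ can be generated at expected cost $\lesssim tr$. A run has on average $\kappa t^2=tr$ rings, of which $\lesssim r$ find a nonzero entry. For each of these, read row $j$ of $Y$ and find $\chi_j$. Toss the coins as if every neighbor $i$ had $d(i)=d$, and check $d(i)$ only for the successes. This costs $\lesssim t+\Delta t/d\lesssim t$ on average.

The variable $U_i$ is needed only when $M_i\ge1$. To generate it, propose every column $j$ at rate $\Delta$, and read $Y_{ij}$ at each proposal. If it is nonzero, find $\chi_j$ and sample row $j$ of $Y$ afresh at rate $1/\Delta$. If the sample contains a nonzero entry, which has probability $c_j/\Delta$, accept with probability $\gamma_{ij}$. Acceptances occur at rate exactly $w_i$. Stop at the first one, or at time $L^{-2}$.

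This costs $\lesssim t\Delta+\deg_i\cdot\Delta\cdot t/\Delta\lesssim td$ per unit time. Its expected duration is at most $\min(1,w_i/L^2)/w_i$, and it is needed with probability at most $\kappa w_i$. By Wald's identity the total expected cost is $\lesssim\kappa td\,\Theta\lesssim tr$.

\textbf{Bounds for the Weights.}
Put $x_i=\kappa w_i$ and note that $\kappa L^2=p\le1$. Since $\E U_i=(1-e^{-w_i/L^2})/x_i$, we have $\E\omega_i=1-e^{-x_i-w_i/L^2}$. So by \eqref{eq:three},
\begin{equation}\label{eq:bias}
\nor{\diag(1-\E\omega)X}\lesssim\max_i\sqrt{w_i}\,e^{-w_i/L^2}\le L .
\end{equation}
Next, $\E M_i^2=x_i+x_i^2$ and $\E U_i^2\le\min(2/x_i^2,1/p^2)\le8/(x_i+p)^2$. Therefore
\begin{equation}\label{eq:second}
\E(\omega_i-1)^2\le e^{-x_i}(1+\E M_i^2\,\E U_i^2)\le\frac{Ce^{-x_i/2}}{x_i+p}.
\end{equation}
With \eqref{eq:three} this gives
\begin{equation}\label{eq:frob}
\E\nor{\diag(\omega-1)X}_F^2\lesssim r/\kappa=t .
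\end{equation}
W.h.p.\ all rows with $x_i\ge C\log n$ are hit in the first run, and the others have $M_i\lesssim1$ and $U_i\lesssim1/(x_i+p)$. Hence
\begin{equation}\label{eq:op}
\max_i\omega_i\lesssim1/p,\qquad\nor{\diag(\omega-1)X}\lesssim\max_i|\omega_i-1|\sqrt{w_i}\lesssim\Delta/\sqrt p .
\end{equation}

\textbf{Bound of the Quadratic Form.}
The weights are dependent. We show that for any fixed numbers $\zeta_i$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_i\omega_i\zeta_i\Big)\le C\Delta\sum_i\zeta_i^2/x_i .
\end{equation}
Condition on $U$. The rings of the two runs, marked with their sets of hit rows, form a Poisson process. The Poincar\'e inequality \citep[Chapter 18]{lp} bounds the variance of a function of this process by the expected squared effect of one added point, integrated against the intensity.

Adding a ring with hit set $F$ changes the sum by $\sum_{i\in F}v_i\zeta_i$, where $v_i=1-\omega_i$ for the first run and $|v_i|\le U_i$ for the second. Given the position of the ring, rows join $F$ independently with probabilities $\pi_i$ of sum at most $\Delta$. So the mean squared change is at most $(1+\Delta)\sum_i\pi_iv_i^2\zeta_i^2$. Integrating over the rings replaces $\pi_i$ by $x_i$. By \eqref{eq:second} and $\E U_i^2\le2/x_i^2$, we have $x_i\E v_i^2\le C/x_i$ for both runs. This bounds the expected conditional variance.

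The conditional mean is $\sum_i(1-e^{-x_i}+x_ie^{-x_i}U_i)\zeta_i$. Its variance is at most $2\sum_ie^{-2x_i}\zeta_i^2\le\sum_i\zeta_i^2/x_i$. This proves \eqref{eq:var}.

Now write $b=b^\sharp+b^\flat$, where $b^\sharp$ keeps the $\lceil\Delta\rceil$ largest coordinates. Then $\nor{b^\flat}_\infty^2\le\nor b_{(\Delta)}^2/\Delta$. By \eqref{eq:three}, $\sum_i(Xb)_i^2/x_i\lesssim\Delta^2\nor b^2$. So \eqref{eq:var} with $\zeta_i=b^\flat_i(Xb)_i$ gives a variance $\lesssim\Delta^2\nor b_{(\Delta)}^2\nor b^2$. For the other part, \eqref{eq:second} and the Cauchy--Schwarz inequality give
\[
\E\Big|\sum_i(\omega_i-\E\omega_i)b_i^\sharp(Xb)_i\Big|\le C\sum_i\frac{|b_i^\sharp(Xb)_i|}{\sqrt{x_i}}\lesssim\Delta\nor b_{(\Delta)}\nor b .
\]
Together with \eqref{eq:bias},
\begin{equation}\label{eq:quad}
\E|b^\top\diag(\omega-1)Xb|\lesssim L\nor b^2+\Delta\nor b\,\nor b_{(\Delta)} .
\end{equation}

\textbf{Recovering the Sampled Rows.}
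By \eqref{eq:frob}, \eqref{eq:op} and \eqref{eq:quad}, $\diag(\omega)X$ is a good enough estimate of $X$. It may have too many nonzero rows to be read, so we approximate it.

Let $\cT=\{i:\omega_i>0\}$. Both $\E|\cT|$ and $\E\sum_i\omega_i$ are at most $2\Theta\lesssim t/\Delta$. Also $\E\sum_i\omega_i\nu_i\lesssim rL^2$, since $\E\omega_i\le1$. Fix $\omega$ satisfying the corresponding bounds. Read $X$ on $\cT\times\cT$, where $\chi_j=1/2$. This costs $|\cT|^2\lesssim tr$.

Let $X'$ be the block of $\diag(\sqrt\omega)X$ with rows in $\cT$ and columns outside $\cT$. It contains no diagonal position, so \eqref{eq:Ylow} and \eqref{eq:ey} give $\df_L(X')\lesssim r$. Apply Lemma~\ref{lem:spectral} to $X'$ with $a_{ij}=2\sqrt{\omega_i}$ and $\la=L$. It reads $\lesssim r$ rows and columns, and a number of scattered entries
\[
\lesssim1+\frac{t\sum_i\omega_i}{L^2}\lesssim\frac{t^2}{p\Delta^3}=\frac{r^{3/2}t^{1/2}}p .
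\]
Each nonzero $Y_{ij}$ that is met also requires $\chi_j$, at cost $\lesssim t/d$. A column needs one such value and a row at most $2d$. Scattered entries are sampled at a constant rate along each row, so on average a fraction at most $2d/t$ of the bound above needs one. Thus the order of the cost is unchanged.

Multiply the output by $\diag(\sqrt\omega)$ and add the block of $\diag(\omega)X$ on $\cT\times\cT$. The result $\hat X$ satisfies
\[
\hat X-\diag(\omega)X=\diag(\sqrt\omega)\,\Xi,\qquad\nor\Xi\le L,\qquad\nor\Xi_F^2\lesssim rL^2=pt .
\]
By \eqref{eq:op}, this difference has squared Frobenius norm $\lesssim t$ and operator norm $\lesssim\Delta$. Its quadratic form at $b$ is at most $L\nor{\diag(\sqrt\omega)b}\,\nor b\lesssim L\nor b^2$, again because $\E\omega_i\le1$.

Finally, let $\hat G$ be the sum of the diagonal part of $G$, the off-diagonal part of $G'$, the matrix $\hat Z$, and the matrices $\hat X+\hat X^\top$ for all $d$. It satisfies (b) and (c).
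\end{proof}

\section{Some Useful Results}\label{app:useful}

The tools of this section adapt known techniques: sampling by squared norms \citep{fkv}, the leave-one-out argument for uniform sampling \citep{cohen}, adaptive and partial matrix completion \citep{ks,kelner}, and boosting \citep{schapire}. All dimensions are at most $2n$. For a matrix $Y$ with columns $Y^j$ and $\la\ge0$, let
\[
\lev_j(Y)=\sup_z\frac{\scal{Y^j}z^2}{\nor{Y^\top z}^2+\la^2\nor z^2}=(Y^j)^\top(YY^\top+\la^2I)^\dagger Y^j .
\]
For $\la>0$ we have $\lev_j(Y)\le\nor{Y^j}^2/\la^2$ and $\sum_j\lev_j(Y)\le\df_\la(Y)$.

\begin{lemma}[Column sampling]\label{lem:chernoff}
Keep the columns of $Y$ independently with probabilities $q_j\ge1-\exp(-C\log^2n\cdot\lev_j(Y))$, and let $F$ consist of the kept columns $Y^j/\sqrt{q_j}$. Then w.h.p.
\[
\tfrac12(YY^\top+\la^2I)\preceq FF^\top+\la^2I\preceq\tfrac32(YY^\top+\la^2I).
\]
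\end{lemma}

\begin{proof}
Columns with $\lev_j\ge1/(\sqrt C\log n)$ have $q_j\ge1-n^{-\sqrt C}$. W.h.p.\ they are all kept, with weights $1+o(1)$. The others have $\lev_j/q_j\le2/(\sqrt C\log n)$. Conjugate by $(YY^\top+\la^2I)^{\dagger/2}$ and apply to them the matrix Bernstein inequality \citep{tropp}.
\end{proof}

\begin{lemma}[Leaving one out]\label{lem:loo}
Suppose that each vector $v_i$ has squared distance at most $\nu_i$ from a fixed subspace of dimension at most $r$. Let $\theta\in(0,1)$ and $s\ge4r/\theta$, and let $i_0,\dots,i_s$ be i.i.d.\ indices with any law. With probability at least $1-\theta$,
\[
\dist\big(v_{i_0},\operatorname{span}(v_{i_1},\dots,v_{i_s})\big)^2\le4\nu_{i_0}/\theta .
\]
\end{lemma}

\begin{proof}
By a limiting argument assume $\nu_i>0$, and rescale the vectors so that $\nu_i=1$. Let $Y$ have columns $v_{i_0},\dots,v_{i_s}$ and take $\la^2=4/\theta$. By exchangeability and \eqref{eq:ey}, $\E\lev_0(Y)\le r/(s+1)+\theta/4\le\theta/2$. If the distance exceeds $\la$, take for $z$ the component of $v_{i_0}$ orthogonal to the span. This gives $\lev_0(Y)>1/2$, and Markov's inequality concludes.
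\end{proof}

Recall that if $K$ is the Gram matrix of vectors $v_i$, its Nystr\"om approximation is the Gram matrix of their projections onto the span of the landmark vectors. The residual $E$ is PSD, and $E_{ii}$ is the squared distance of $v_i$ from that span.

\begin{lemma}[Buckets]\label{lem:buckets}
Let $K=A+N$ be $s\times s$, with $A,N$ PSD and $\rank A\le r$. At cost $\lesssim sr$ one can partition the indices into $O(\log n)$ buckets $J$, and compute for each a Nystr\"om approximation of $K_{JJ}$ from $\lesssim r$ landmarks. W.h.p.\ every residual $E$ satisfies
\[
|J|\max_{i\in J}E_{ii}^2\le C\sum_{i=1}^sN_{ii}^2 .
\]
\end{lemma}

\begin{proof}
The matrix $K$ is the Gram matrix of vectors with squared distances at most $N_{ii}$ from a subspace of dimension at most $r$. Suppose that $t$ indices remain. Draw from them $C\log n$ batches of $\lceil400r\rceil$ uniform landmarks. By Lemma~\ref{lem:loo} with $\theta=0.01$ and Markov's inequality, a single batch leaves at most $t/4$ of these indices with $E_{ii}>400N_{ii}$, with probability at least $0.96$. So the union of the batches does this w.h.p. At most $t/4$ indices have $N_{ii}^2>4\sum_jN_{jj}^2/t$. Make a bucket of the $\lceil t/2\rceil$ indices with the smallest $E_{ii}$, and repeat on the rest.
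\end{proof}

\begin{lemma}[Matrices with bounded entries]\label{lem:spectral}
Let $|Y_{ij}|\le a_{ij}$ with $a$ known, and let $\la\ge n^{-C}\nor a_F$, $\la>0$. There is a routine that w.h.p.\ returns a matrix $\hat Y$ with
\[
\nor{Y-\hat Y}\le\la,\qquad\nor{Y-\hat Y}_F^2\le C\la^2\df_\la(Y),
\]
and a set of columns, all read, whose span has projection $P$ with $\nor{(I-P)Y}\le\la$. W.h.p.\ it reads $\lesssim1+\df_\la(Y)$ whole rows and columns. It also reads $O(\log n)$ random sets of entries. Each includes $(i,j)$ independently, with a probability $\lesssim a_{ij}^2/\la^2$ that depends on $(i,j)$ only through $a_{ij}$.
\end{lemma}

\begin{proof}
\textbf{One Step.}
Fix $\eta>0$ and put $\beta=C\log^2n/\eta^2$. Read each entry with probability $1-e^{-\beta a_{ij}^2}$, and thin the sample so that the entry is marked with probability $1-e^{-\beta Y_{ij}^2}$. Read the columns that contain a mark. Column $j$ is selected with probability $1-e^{-\beta\nor{Y^j}^2}$, which is known once it is read. Let $F$ be the rescaled sample.

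Lemma~\ref{lem:chernoff} gives $YY^\top\preceq2FF^\top+\eta^2I$. So $Y=[\sqrt2F,\ \eta I]\,W'$ for a contraction $W'$, and hence $\nor{Y-FW}\le\eta$ for some $W$ with $\nor W\le\sqrt2$.

In the same way, and using that $F$ is known, select row $i$ of $[Y,F]$ with probability $1-e^{-\beta(\nor{Y_i}^2+\nor{F_i}^2)}$. Let $\Sigma$ be the rescaled selection matrix. Apply Lemma~\ref{lem:chernoff} to $[Y,F]^\top$ and to vectors of the form $(z,-Wz)$. For all $\nor W\le\sqrt2$ it gives
\[
\tfrac12\nor{Y-FW}^2-\tfrac32\eta^2\le\nor{\Sigma(Y-FW)}^2\le\tfrac32\nor{Y-FW}^2+\tfrac32\eta^2 .
\]
The minimizer $\hat W$ of the middle term thus satisfies $\nor{Y-F\hat W}\le3\eta$. A column of $F$ has squared norm at most $\nor{Y^j}^2+1/\beta$. So w.h.p.\ this step reads $\lesssim1+\nor Y_F^2/\eta^2$ rows and columns.

\textbf{Iteration.}
Suppose we have a matrix within $\eta$ of $Y$ in operator norm. Initially this is zero, with $\eta=\nor a_F$. Lower its singular values by $\eta$, stopping at zero, to get $Y^\circ$. Then $\nor{Y-Y^\circ}\le2\eta$, and the singular values of $Y^\circ$ are at most those of $Y$. Let $s$ be the number of singular values of $Y$ above $\eta$. Truncating both matrices to rank $s$ and using \eqref{eq:ey},
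\[
\nor{Y-Y^\circ}_F^2\le8s\eta^2+4\sum_{j>s}s_j(Y)^2\le8\eta^2\df_\eta(Y).
\]
Clip the entries of $Y^\circ$ to $[-a_{ij},a_{ij}]$ to get $h$. Then $Y-h$ has entries bounded by $2a_{ij}$, and no larger Frobenius norm than $Y-Y^\circ$. One step on $Y-h$, with parameter $\eta/6$, gives a matrix within $\eta/2$ of $Y$. Stop when $\eta\le\la/2$, and return $\hat Y=Y^\circ$.

\textbf{The Columns.}
Since $\nor{Y-\hat Y}\le\la$, the variational formula gives
\[
\lev_j(Y)\le C\big(\lev_j(\hat Y)+\nor{(\hat Y-h)^j}^2/\la^2+\nor{(Y-h)^j}^2/\la^2\big),
\]
where $h$ is the clipped $\hat Y$. The right side sums to at most $C\df_\la(Y)$. Its first two terms are known, and the third can be sampled by marking entries. So we can select columns as in Lemma~\ref{lem:chernoff}. Then $YY^\top\preceq2FF^\top+\la^2I$, which gives $\nor{(I-P)Y}\le\la$.
\end{proof}

\begin{lemma}[Completion up to few entries]\label{lem:complete}
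Let $G\in\cG(t,r,p)$. Suppose that a known subspace $\cV$ of dimension at most $2r$ satisfies $\dist(G_i,\cV)^2\le3\Delta$ for every row. At cost $\lesssim tr$ one can compute a matrix $h$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:complete}
\sum_{i\ne j}\min\big((G_{ij}-h_{ij})^2,p\big)\lesssim pt,\qquad\max_i\sum_{j\ne i}(G_{ij}-h_{ij})^2\lesssim\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Splitting the indices by each binary digit covers the off-diagonal positions with $O(\log n)$ blocks that avoid the diagonal. So it suffices to treat one such block $X$, with $\cV$ restricted to its columns. The rows $X_i$ have squared distances $\nu_i$ from a subspace of dimension at most $r$, with $\sum_i\nu_i\le pt$.

\textbf{The Rounds.}
Take an odd $T\approx C\log n$ and put $\theta=1/(4T)$. Let $a$ range over the values $2^{-j}\sqrt p$, $j\ge0$, down to the first one below $\sqrt{p/t}$. We build predictors $h^1,\dots,h^T$. Let $\Omega_l(a,c)$ be the set of positions where at least $c$ of the first $l$ predictors err by more than $a$. Membership is decided by reading one entry.

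In round $l+1$, for each $a$ and each $0\le c\le T$, read $Cst\log n$ uniform positions, where $s=\lceil4r/\theta\rceil$. Read the rows of the first $s$ positions that fall in $\Omega_l(a,c)$. If this set has at least $t$ elements, w.h.p.\ we obtain $s$ independent uniform elements of it. Let $\cV'$ be the span of $\cV$ and all the rows read in this round, so that $\dim\cV'\lesssim r$.

Apply Lemma~\ref{lem:chernoff}, with $\la=0$, to a matrix whose rows are an orthonormal basis of $\cV'$. This selects $\lesssim r$ weighted columns, which we read in $X$. Let $h_i^{l+1}\in\cV'$ be the weighted least squares fit of $X_i$ on these columns. Write $X_i=v+e$ with $v\in\cV'$ and $e\perp\cV'$. By the lemma, $\nor{h_i^{l+1}-v}^2$ is at most twice the weighted squared norm of $e$, whose mean is at most $\nor e^2$. So, apart from the failure of that lemma, with probability at least $1-\theta$,
\begin{equation}\label{eq:row}
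\nor{X_i-h_i^{l+1}}^2\le3\dist(X_i,\cV')^2/\theta .
\end{equation}
The output $h$ is the entrywise median of $h^1,\dots,h^T$. The total cost is $\lesssim tr$.

\textbf{The First Bound.}
Call row $i$ good in a round if \eqref{eq:row} holds and $\dist(X_i,\cV')^2\le4\nu_i/\theta$. The good rows contain at most $12pt/(\theta a)^2$ errors larger than $a$. By Lemma~\ref{lem:loo}, the expected number of positions of $\Omega_l(a,c)$ in the other rows is at most $2\theta|\Omega_l(a,c)|+2t$. So $e_{l,c}=\E|\Omega_l(a,c)|$ satisfies
\[
e_{l+1,c+1}\le e_{l,c+1}+2\theta e_{l,c}+\beta,\qquad\beta\lesssim pt/a^2 .
\]
Since $e_{l,c}$ increases with $l$ and $e_{0,c+1}=0$, summing over $l$ gives $e_{T,c+1}\le\frac12e_{T,c}+T\beta$. Hence $e_{T,c}\le2^{-c}t^2+2T\beta$.

The median errs by more than $a$ only on $\Omega_T(a,(T+1)/2)$, whose expected size is therefore $\lesssim pt/a^2$. Errors below the smallest $a$ contribute at most $pt$ to the first sum in \eqref{eq:complete}. Summing over $a$ and using Markov's inequality gives the first bound.

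\textbf{The Second Bound.}
W.h.p.\ every row satisfies \eqref{eq:row} in more than half of the rounds. In those rounds its squared error is at most $9\Delta/\theta$, because $\cV\subset\cV'$. At each position, the error of the median is at most the largest error among those rounds. So $\nor{X_i-h_i}^2\le9T\Delta/\theta$.
\end{proof}

\end{document}
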